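\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sampling marginals of strongly log-concave distributions\\ with less than one gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many partial derivatives of the potential are needed to sample one-dimensional marginals of a strongly log-concave distribution on $\R^d$. For every even potential with pairwise interactions, we prove that $O(d^{1-c})$ partial derivatives suffice to sample the average marginal with chi-square error $\varepsilon$, and to estimate the free energy per coordinate. This is a vanishing fraction of one gradient. The exponent $c>0$ depends only on $\varepsilon$ and the condition number $\kappa$, and the interactions may be dense, nonlinear and chosen in the worst case. The algorithm runs a polynomial version of Langevin Monte Carlo on small random subsystems and extrapolates in their size. For the mean variance of a Gaussian, the best $c$ is of order $1/(\sqrt\kappa\log\frac1\varepsilon)$ when $\varepsilon$ is small. If the averaging, the evenness or the pairwise structure is dropped, then $\Omega(d)$ partial derivatives are necessary.
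\end{abstract}

\section{Introduction and Main Results}

Sampling algorithms are often run in high dimension in order to learn low-dimensional quantities, such as the law of a typical coordinate or the free energy per degree of freedom. Their cost is usually counted in evaluations of the gradient of the potential. For well-conditioned log-concave targets this cost is now known to be $d^{o(1)}$ \cite{openai}, and it is $O(1)$ if only a fixed accuracy per coordinate is required \cite{dk}. In this unit little is left to gain in $d$, since at least one gradient has to be evaluated.

\smallskip

Coordinate methods use a finer unit. Lu and Wang \cite{luwang} measure the cost of the zigzag sampler in partial derivatives, with $d$ of them counted as one gradient. Their model allows a question that the gradient model cannot express: \emph{can a marginal be sampled for less than the price of one gradient?} Such an algorithm never queries most of the coordinates. This is plausible if each coordinate has few neighbors, or feels the others only through an empirical average. A bound on the Hessian implies neither. It permits all-to-all couplings of size $d^{-1/2}$ with arbitrary signs, and the force on a coordinate is then a sum of $d$ terms that a small subsample does not approximate. We show that the answer is nevertheless yes for every even pairwise potential, provided the marginals are averaged over blocks of growing size. We also show that none of these three qualifications can be dropped.

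\subsection{Algorithm and Assumptions}

The target is $\ud\mu(x)=Z^{-1}\exp(-U(x))\ud x$ on $\R^d$. An algorithm may choose pairs $(i,x)$ adaptively and at random. Each \emph{evaluation} returns $\partial_iU(x)$ exactly. We use the assumption of \cite{luwang}, with $x$ rescaled so that the convexity constant is one.

\begin{assumption}\label{a:conv}
The potential is $C^2$ and satisfies $\Id\le\nabla^2U\le\kappa\,\Id$. Its minimizer is $0$, and $U(0)=0$.
\end{assumption}

\begin{assumption}\label{a:pair}
The potential is even, $U(-x)=U(x)$, and pairwise,
\[U(x)=\sum_iU_i(x_i)+\sum_{i<j}U_{ij}(x_i,x_j).\]
\end{assumption}

\begin{remark}
The algorithm is given neither the terms $U_i,U_{ij}$ nor the interaction graph. The class includes massive gradient fields and symmetric mean-field particle systems. It also includes the soft-spin models $\sum_i\varphi_i(x_i)+\frac12x^\top Jx$, where the $\varphi_i$ are even with $2\le\varphi_i''\le\kappa-1$, and $J$ is any symmetric matrix with $\|J\|_\op\le1$. The rows of $J$ may have $\ell^1$ norm $\sqrt d$.
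\end{remark}

Let $\mu_i$ be the law of $x_i$ under $\mu$. For $I\subset[d]=\{1,\dots,d\}$ put $\mu_I=|I|^{-1}\sum_{i\in I}\mu_i$, and let $\bar\mu=\mu_{[d]}$ be the \emph{average marginal}. We identify measures on $\R$ with their densities. We write $\nu[g]=\int g\ud\nu$, $\rho(X)$ for the law of $X$, and $\chi^2(\rho\,\Vert\,\nu)=\int(\ud\rho/\ud\nu-1)^2\ud\nu$. We use the standard fact \cite{bl} that $1\le(-\log\mu_i)''\le\kappa$. If $U$ is even, then so is $\mu_i$, and it follows that
\begin{equation}\label{e:marg}
|(\log\mu_I)'(u)|\le\kappa|u|,\qquad \mu_I(u)\ge\frac{e^{-\kappa u^2/2}}{\sqrt{2\pi}},\qquad \mu_I[u^2]\le1,\qquad\mu_I[u^4]\le3.
\end{equation}

For $a,b\in\R$ define a vector $k^a$ and a matrix $K^{ab}$ with zero diagonal by
\[k^a_i=\partial_iU(ae_i),\qquad K^{ab}_{ij}=\partial_iU(ae_i+be_j)-\partial_iU(ae_i)\quad(i\ne j).\]
For a pairwise potential,
\begin{equation}\label{e:force}
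\partial_iU(x)=k_i^{x_i}+\sum_{j\neq i}K_{ij}^{x_ix_j}.
\end{equation}

The algorithm replaces \eqref{e:force} by a polynomial. A \emph{design} consists of a step size $h$, a number of steps $N$, a finite set $\Lambda=-\Lambda\subset\R$ containing $0$, a univariate polynomial $f$, and univariate polynomials $P^t_a$ for $0\le t<N$ and $a\in\Lambda$, with $P^t_{-a}(u)=P^t_a(-u)$. Univariate functions act on vectors entrywise, and $\circ$ is the entrywise product. Given weights $s\in[0,1]^d$ and vectors $w=(w_a)_{a\in\Lambda}$ in $\R^d$, set
\begin{equation}\label{e:F}
V^a=\sum_{b\in\Lambda}K^{ab}(s\circ w_b),\qquad F(w)=\sum_{a\in\Lambda}w_a\circ(k^a+V^a).
\end{equation}
Starting from $x^0=0$, with independent $\xi^t\sim\mathcal N(0,\Id)$, iterate
\begin{equation}\label{e:iter}
w_a=P_a^t(x^t),\qquad x^{t+1}=x^t-hF(w)+\sqrt{2h}\,\xi^t,
\end{equation}
and record
\[\Phi_I=\frac1{|I|}\sum_{i\in I}s_if(x_i^N).\]
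Each $\Phi_I$ is a polynomial in $s$. Its degree is bounded by an integer $D\ge1$ that depends only on the design. If $s=\one_S$ is the indicator of a set, the coordinates in $S$ evolve autonomously and the others need not be computed.

\begin{algorithm}[ht]
\caption{Dilution and extrapolation}\label{alg}
\textbf{Input:} a design, a partition $\mathcal I$ of $[d]$ into blocks of size at least $n$, an integer $M$.
\begin{algorithmic}[1]
\State Set $q_\ell=\frac\ell Dn^{-1/(2D)}$ for $\ell=0,\dots,D$.
\For{$\ell=1,\dots,D$}
\For{$M$ independent runs}
\State Draw $S\subset[d]$ by keeping each index independently with probability $q_\ell$.
\State Run \eqref{e:iter} on $S$ with $s=\one_S$, using Lemma~\ref{l:impl} with $R=Mn$.
\EndFor
\State Let $\Phi_{I,\ell}$ be the average of the $M$ computed values of $\Phi_I$.
\EndFor
\State \Return $\hat g_I=\sum_{\ell=1}^D\lambda_\ell\Phi_{I,\ell}$ for $I\in\mathcal I$, where $\lambda_\ell=\prod_{0\le j\le D,\,j\ne\ell}\frac{1-q_j}{q_\ell-q_j}$.
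\end{algorithmic}
\end{algorithm}

With a design adapted to a test function $g$, the output $\hat g_I$ estimates $\mu_I[g]$. To sample, we apply Algorithm~\ref{alg} to finitely many test functions and form a histogram.

\subsection{Main Results}

\begin{theorem}\label{t:main}
For every $\kappa\ge1$ and $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. Let $1\le n\le d$, and let $\mathcal I$ be a partition of $[d]$ into blocks of size at least $n$. Under Assumptions \ref{a:conv} and \ref{a:pair}, there is an algorithm that makes at most
\[C\,d\,n^{-c}\]
evaluations and returns piecewise constant probability densities $(\rho_I)_{I\in\mathcal I}$ with
\[\E\sum_{I\in\mathcal I}\frac{|I|}d\,\chi^2(\rho_I\,\Vert\,\mu_I)\le\varepsilon.\]
In particular, $Cd^{1-c}$ evaluations suffice to output $X$ with $\chi^2(\rho(X)\,\Vert\,\bar\mu)\le\varepsilon$.
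\end{theorem}

\begin{remark}
In the accounting of \cite{luwang} the cost is $Cn^{-c}$ gradients, which tends to zero whenever $n\to\infty$. Further samples cost no evaluations. If all marginals coincide, as for a translation invariant field on a torus, then $\bar\mu$ is the law of each coordinate.
\end{remark}

The same budget determines the free energy per coordinate.

\begin{corollary}\label{c:free}
Under Assumptions \ref{a:conv} and \ref{a:pair}, $d^{-1}\log Z$ can be estimated with expected absolute error at most $\varepsilon$ using $Cd^{1-c}$ evaluations, where $c,C>0$ depend only on $\kappa$ and $\varepsilon$.
\end{corollary}

\begin{proof}
Let $Z_t$ be the normalizing constant for $U+\frac t2|x|^2$, and let $v(t)$ be the second moment of the corresponding average marginal. With $T=\kappa/\varepsilon$,
\[d^{-1}\log Z=d^{-1}\log Z_T+\frac12\int_0^Tv(t)\ud t.\]
The first term on the right is within $\varepsilon/2$ of $\frac12\log(2\pi/T)$. The function $v$ is nonincreasing with values in $[0,1]$, so a Riemann sum of mesh at most $\varepsilon/2$ gives the second term within $\varepsilon/4$. At each node apply Theorem~\ref{t:main} with $n=d$, with $\kappa+T$ in place of $\kappa$, and with a sufficiently small error parameter. By \eqref{e:marg} and Cauchy--Schwarz, the second moment of the returned density is within $(3\chi^2)^{1/2}$ of $v(t)$.
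\end{proof}

The exponent $c$ must tend to zero as $\varepsilon\to0$. For the mean variance of a Gaussian we determine it up to a universal factor.

\begin{theorem}\label{t:gauss}
There is a universal constant $C_0$ such that the following holds for $\kappa\ge2$, $0<\varepsilon\le\kappa^{-C_0}$, $k=\sqrt\kappa\log\frac1\varepsilon$ and $d\ge d_0(\kappa,\varepsilon)$. Consider the potentials $U(x)=\frac12x^\top Ax$ with $\Id\le A\le\kappa\,\Id$.
\begin{enumerate}
\item[(i)] The mean variance $d^{-1}\tr A^{-1}$ can be estimated within $\varepsilon$, with probability at least $2/3$, using $d^{1-1/(C_0k)}$ evaluations.
\item[(ii)] Every algorithm for this task needs at least $d^{1-C_0/k}$ evaluations. So does every algorithm that samples $\bar\mu$ within total variation distance $\varepsilon$.
\end{enumerate}
\end{theorem}

Finally, the conclusion of Theorem~\ref{t:main} fails if any of its three restrictions is removed.

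\begin{theorem}\label{t:lower}
There are universal constants $\varepsilon_0,c_0>0$ such that, under Assumption~\ref{a:conv} with $\kappa=2$ and for all large $d$, each of the following tasks needs at least $c_0d$ evaluations at total variation error $\varepsilon_0$:
\begin{enumerate}
\item[(a)] sampling the marginal of one prescribed coordinate, even for centered Gaussian targets;
\item[(b)] sampling $\bar\mu$ for pairwise potentials that need not be even;
\item[(c)] sampling $\bar\mu$ for even potentials that need not be pairwise.
\end{enumerate}
\end{theorem}

A small random subsystem does not resemble the whole system, since couplings of size $d^{-1/2}$ almost vanish in it. Theorem~\ref{t:main} rests on two other facts.
\begin{itemize}
\item The mean of $\Phi_I$ is exactly a polynomial of degree at most $D$ in the density $q$ of the subsystem. Its value at $q=1$ can be recovered from densities of order $q$, with errors amplified by $O(q^{-D})$.
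\item The fluctuations of $\Phi_I$ are $O(|I|^{-1/2})$ for every interaction allowed by the assumptions. This pays for the amplification when $q=n^{-1/(2D)}$.
\end{itemize}
The main difficulty is to make $D$ independent of $d$. A bounded operator can concentrate a vector on a few coordinates, and polynomials then amplify these coordinates. We rule this out for even potentials by a dimension-free moment estimate, Lemma~\ref{l:key}.

\subsection{Previous Works}

For sampling the whole vector at fixed $\kappa$ and accuracy, the zigzag analysis of \cite{luwang} gives $\widetilde O(d^{3/2})$ partial derivatives from a warm start; cold starts are treated in \cite{luluo}. The Gibbs sampler needs $O(d\log d)$ coordinate updates \cite{alz}. The gradient complexity lies between $\exp(\Omega(\log^{1/3}d))$ \cite{zs} and $d^{o(1)}$ \cite{openai}. For marginals, the bias of Langevin Monte Carlo can be nearly independent of $d$ under structural assumptions \cite{ccnw}. Averaged marginals can be approximated in Wasserstein distance with $O(1)$ gradients by \cite{dk}. All these algorithms use at least $d$ partial derivatives.

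\smallskip

Sublinear algorithms for spin systems are known in two regimes. On sparse graphs, local samplers exploit spatial mixing \cite{aj}. In the mean-field regime, the free energy can be estimated from a random subsystem \cite{jkm}, with an error that scales with $d$ times the Frobenius norm of the couplings. Neither approach covers dense couplings of size $d^{-1/2}$. To our knowledge, Theorem~\ref{t:main} is the first sublinear bound for non-Gaussian models whose interactions are controlled only in operator norm.

\smallskip

The closest earlier ideas concern linear problems. Unbiased estimates of spectral moments from sketches or samples of sublinear dimension appear in \cite{lnw,kv}. Exponents of the form $1-1/k$ also arise in the classical simulation of quantum query algorithms \cite{aa,bggs}, and spectra are extrapolated from submatrices in \cite{ahhm}. Theorem~\ref{t:gauss}(i) is a coordinate version of these ideas. Part (ii) combines moment matching with the use of rotation invariance familiar from \cite{lnw,cdlln}.

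Polynomial approximation of iterative algorithms is standard in universality proofs for message passing with random matrices \cite{cl}. Our matrices are deterministic, and the moment estimate is closer in spirit to the operator norm bounds for graph sums in \cite{ms}. Its proof iterates the Poincar\'e inequality, as in \cite{aw}.

\section{Strategy of the Proof}

Assumptions \ref{a:conv} and \ref{a:pair} are in force in this section and in Appendices A--D. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ may change from line to line and never depend on $d$, $n$, $s$ or $U$. The four lemmas below are proved in the appendix.

The first lemma turns the Hessian bound into bounds on the couplings. Each coupling matrix is bounded in operator norm, and the part that depends on the receiving coordinate also has bounded row sums.

\begin{lemma}\label{l:K}
For all $a,b\in\R$ we have $k^{-a}=-k^a$, $K^{-a,-b}=-K^{ab}$, and
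\[|k_i^a|\le\kappa|a|,\qquad\|K^{ab}\|_\op\le4\kappa|b|,\qquad\max_i\sum_j|K^{ab}_{ij}-K_{ij}^{0b}|\le4\kappa|a|.\]
\end{lemma}

The next two lemmas control the variance and the bias.

\begin{lemma}\label{l:var}
Fix a design. For every $s\in[0,1]^d$ and $p\ge2$, all entries of the vectors $x^t$, $w_a$, $V^a$, $f(x^N)$ in \eqref{e:F}--\eqref{e:iter} have $L^p$ norm at most $C_p$. If the $s_i$ are independent Bernoulli variables, independent of the noise, then $\var\Phi_I\le C/|I|$. Apart from $p$, the constants depend only on $\kappa$ and the design.
\end{lemma}

\begin{lemma}\label{l:bias}
For every Lipschitz $g:\R\to\R$ and $\varepsilon>0$ there is a design, depending only on $\kappa,\varepsilon,g$, such that for $s=\one$,
\[\frac1d\sum_{i=1}^d\bigl|\E f(x_i^N)-\mu_i[g]\bigr|\le\varepsilon.\]
\end{lemma}

The oracle only multiplies $K^{ab}$ by indicator vectors, so we work in finite precision.

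\begin{lemma}\label{l:impl}
Fix a design, a set $S$ and an integer $R\ge1$, and let $s=\one_S$. With $C|S|\log(2R)$ evaluations one can compute numbers $\widetilde\Phi_I$ such that $\sum_{I\in\mathcal I}\frac{|I|}d\E|\widetilde\Phi_I-\Phi_I|\le C/R$. The constant depends only on $\kappa$ and the design.
\end{lemma}

Together these lemmas give the guarantee for Algorithm~\ref{alg}.

\begin{proposition}\label{p:lip}
For every Lipschitz $g$ and $\varepsilon>0$ there are a design and an integer $M$, depending only on $\kappa,\varepsilon,g$, for which Algorithm~\ref{alg} satisfies
\[\E\sum_{I\in\mathcal I}\frac{|I|}d\,\bigl|\hat g_I-\mu_I[g]\bigr|\le2\varepsilon\]
and makes at most $Cdn^{-1/(3D)}$ evaluations in expectation.
\end{proposition}

\begin{proof}
Take the design of Lemma~\ref{l:bias}. Let $G_I(q)$ be the mean of $\Phi_I$ when the $s_i$ are independent Bernoulli$(q)$. A monomial in $s$ involving $r$ distinct indices has mean $q^r$. Hence $G_I$ is a polynomial of degree at most $D$, and $G_I(0)=0$. Lagrange interpolation gives
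\[G_I(1)=\sum_{\ell=1}^D\lambda_\ell G_I(q_\ell),\qquad|\lambda_\ell|\le\bigl(Dn^{1/(2D)}\bigr)^D=D^D\sqrt n.\]
Lemma~\ref{l:bias} gives $\sum_I\frac{|I|}d|G_I(1)-\mu_I[g]|\le\varepsilon$. By Lemmas \ref{l:var} and \ref{l:impl},
\[\E\sum_I\frac{|I|}d|\hat g_I-G_I(1)|\le D^{D+1}\sqrt n\Bigl(\frac C{\sqrt{Mn}}+\frac C{Mn}\Bigr),\]
which is at most $\varepsilon$ for a large $M$ independent of $n$. The expected cost is at most $CM\log(2Mn)\sum_\ell q_\ell d\le Cdn^{-1/(3D)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Divide $[-r,r]$, where $r>1$, into cells of length $\gamma<\frac12$ with centers $u_j$. Put $g_j(u)=\gamma^{-1}(1-|u-u_j|/\gamma)_+$, which has integral one. By \eqref{e:marg}, for $u$ in the $j$-th cell,
\[\bigl|\log\mu_I[g_j]-\log\mu_I(u)\bigr|\le2\gamma\kappa(r+1),\]
and $\mu_I\ge b$ on $[-r-1,r+1]$ for some $b=b(\kappa,r)>0$.

Apply Proposition~\ref{p:lip} to each $g_j$ with error parameter $\varepsilon'$. Let $\rho_I$ be the probability density on $[-r,r]$ that is proportional to $(\hat g_{j,I})_+$ on the $j$-th cell, or the uniform density if all these numbers vanish. Call $I$ \emph{good} if $|\hat g_{j,I}-\mu_I[g_j]|\le\gamma b$ for every $j$. Since $\mu_I$ gives mass at least $1-r^{-2}$ to $[-r,r]$, a good block satisfies
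\[1+\chi^2(\rho_I\,\Vert\,\mu_I)\le\sup\frac{\rho_I}{\mu_I}\le\frac{1+\gamma}{1-\gamma}\cdot\frac{e^{4\gamma\kappa(r+1)}}{1-r^{-2}}\le1+\frac\varepsilon2,\]
once $r$ is large and then $\gamma$ is small.

Every block satisfies $\chi^2(\rho_I\,\Vert\,\mu_I)\le1/(\gamma b)$. By Markov's inequality, the expected total weight $\sum|I|/d$ of the blocks that are not good is at most $(2r/\gamma)\cdot2\varepsilon'/(\gamma b)$. Their contribution is therefore at most $\varepsilon/4$ for small $\varepsilon'$.

To obtain a deterministic budget, stop and return uniform densities when the cost reaches $4/(\varepsilon\gamma b)$ times the bound on its mean. This adds at most $\varepsilon/4$. The last assertion follows from the case $n=d$ and the convexity of $\chi^2$.
\end{proof}

Theorems \ref{t:gauss} and \ref{t:lower} are proved in Appendices E and F.

\section{Discussion}

In the partial derivative model, one gradient is not a lower limit for the cost of equilibrium computations. Every query point of Algorithm~\ref{alg} is supported on the current set $S$. For a dense model and $n=d$, the algorithm thus depends on only $O(d^{2-2c})$ of the interaction terms.

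\smallskip

We make no practical claim for the algorithm. The polynomials in Lemma~\ref{l:bias} are chosen one after another with rapidly increasing accuracy, so the resulting $c$ is extremely small and $C$ is very large. Theorem~\ref{t:gauss} only shows that $c=O(1/(\sqrt\kappa\log\frac1\varepsilon))$ for small $\varepsilon$. We do not know whether non-Gaussian interactions force a much smaller exponent.

\smallskip

The potential used for Theorem~\ref{t:lower}(c) couples all coordinates at once. Interactions of bounded order remain open. Our proof would need a version of Lemma~\ref{l:key} with tensors in place of the matrices $K^{ab}$.

\begin{conjecture}
Theorem~\ref{t:main} holds for even potentials that satisfy Assumption~\ref{a:conv} and are sums of functions of at most $r$ coordinates, with $c$ and $C$ depending also on $r$.
\end{conjecture}

The example for Theorem~\ref{t:lower}(b) relies on one hidden coordinate whose mean is of order $\sqrt d$. Bayesian posteriors are rarely even, so it would be useful to find a condition weaker than evenness that excludes such behavior.

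\appendix

\section{Proof of Lemma \ref{l:K}}

The symmetries hold because $\nabla U$ is odd. The bound on $k^a$ follows from $\nabla U(0)=0$.

For $J\subset[d]$ let $\Pi_J$ be the coordinate projection. Differentiating \eqref{e:force} and using $K^{a0}=0$ gives
\[\Pi_JK^{ab}\Pi_{J^c}=\int_0^b\Pi_J\nabla^2U(a\one_J+u\one_{J^c})\Pi_{J^c}\ud u.\]
This matrix has norm at most $\kappa|b|$. Its average over a uniformly random $J$ is $K^{ab}/4$, which proves the operator norm bound.

For $J\not\ni i$, \eqref{e:force} gives
\[\sum_{j\in J}(K_{ij}^{ab}-K_{ij}^{0b})=\partial_iU(ae_i+b\one_J)-\partial_iU(b\one_J)-k_i^a,\]
which is at most $2\kappa|a|$ in absolute value. Apply this to the set of positive terms and to the set of negative terms. \qed

\section{Proof of Lemma \ref{l:var}}

We prove a more general estimate, which also serves for Lemma~\ref{l:bias}. Let $y=(y_\alpha)$ be a finite family of random variables, called \emph{inputs}, some of which may be constant. Suppose that for all $p\ge2$ and all polynomials $\phi$,
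\begin{equation}\label{e:poinc}
\max_\alpha\|y_\alpha\|_p\le B_p,\qquad\|\phi-\E\phi\|_p\le B_p\Bigl(\sum_\alpha\|\partial_\alpha\phi\|_{2p}^2\Bigr)^{1/2}.
\end{equation}
Here polynomials are differentiated formally, with one indeterminate for each input, and then evaluated at $y$. Independent standard Gaussians together with bounded constants satisfy \eqref{e:poinc}. This follows from the Gaussian inequality \cite{pisier}
\begin{equation}\label{e:pisier}
\|\psi(\zeta)-\E\psi(\zeta)\|_p\le C\sqrt p\,\bigl\||\nabla\psi(\zeta)|\bigr\|_p,\qquad\zeta\sim\mathcal N(0,\Id).
\end{equation}

\paragraph{A Hilbert norm that controls products.}
Define
\[\tn\phi^2=\sum_{r\ge0}\ \sum_{\alpha_1,\dots,\alpha_r}\|\partial_{\alpha_1}\cdots\partial_{\alpha_r}\phi\|_2^2,\qquad\text{so that}\qquad\tn\phi^2=\|\phi\|_2^2+\sum_\alpha\tn{\partial_\alpha\phi}^2.\]
We claim that, with constants depending only on the degrees, on $p$ and on the sequence $(B_p)$,
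\begin{equation}\label{e:alg}
\|\phi\|_p\le C\tn\phi,\qquad\tn{\phi\psi}\le C\tn\phi\,\tn\psi.
\end{equation}
The first bound is clear in degree zero. It follows in general by induction on the degree, for all $p$ at once, because
\[\|\phi\|_p\le\|\phi\|_2+B_p\Bigl(\sum_\alpha\|\partial_\alpha\phi\|_{2p}^2\Bigr)^{1/2}\le\|\phi\|_2+C\Bigl(\sum_\alpha\tn{\partial_\alpha\phi}^2\Bigr)^{1/2}.\]
For the second bound, Leibniz's rule, H\"older's inequality and the first bound with $p=4$ give
\[\|\partial_{\alpha_1}\cdots\partial_{\alpha_r}(\phi\psi)\|_2^2\le C\sum_{T\subset[r]}\tn{\partial_{\alpha_T}\phi}^2\,\tn{\partial_{\alpha_{T^c}}\psi}^2,\]
where $\partial_{\alpha_T}=\prod_{l\in T}\partial_{\alpha_l}$. For each $T$ the sum over $\alpha_1,\dots,\alpha_r$ factorizes and is at most $\tn\phi^2\tn\psi^2$. Only $r\le\deg\phi+\deg\psi$ contribute, which proves \eqref{e:alg}.

\paragraph{Regular vectors.}
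Call a vector $u=(u_1,\dots,u_d)$ of polynomials \emph{regular} if its entries have degree at most $C$ and
\begin{enumerate}
\item[(R1)] $\max_i\tn{u_i}\le C$;
\item[(R2)] for every $r$ and all polynomials $v_1,\dots,v_d$ of degree at most $r$,
\[\sum_\alpha\tn{\textstyle\sum_iv_i\,\partial_\alpha u_i}^2\le C_r\sum_i\tn{v_i}^2.\]
\end{enumerate}
In the following three rules, the constants in the conclusion depend only on those in the hypothesis and on $(B_p)$.

\smallskip\noindent\emph{Rule 1. A vector of $d$ distinct inputs is regular, and so is a deterministic vector with bounded entries.} This is immediate from the definitions.

\smallskip\noindent\emph{Rule 2. Sums and entrywise products of two regular vectors are regular.} Sums are clear. For $u\circ u'$, (R1) follows from \eqref{e:alg}. For (R2), write
\[\sum_iv_i\partial_\alpha(u_iu_i')=\sum_i(v_iu_i')\partial_\alpha u_i+\sum_i(v_iu_i)\partial_\alpha u_i'.\]
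Apply (R2) to $u$ and to $u'$, and use $\tn{v_iu_i'}+\tn{v_iu_i}\le C\tn{v_i}$.

\smallskip\noindent\emph{Rule 3. Let $u=\sum_lA_lu^l$ be a sum of at most $C$ terms, with $u^l$ regular and $A_l$ deterministic, $\|A_l\|_\op\le C$. If $\max_i|\E u_i|\le C$, then $u$ is regular.} We have
\[\sum_iv_i\partial_\alpha u_i=\sum_l\sum_j(A_l^\top v)_j\,\partial_\alpha u_j^l.\]
Since $\tn\cdot$ is a Hilbert norm, $\sum_j\tn{(A_l^\top v)_j}^2\le\|A_l\|_\op^2\sum_i\tn{v_i}^2$. This proves (R2). Taking $v=e_i$ in (R2) gives $\sum_\alpha\tn{\partial_\alpha u_i}^2\le C$. Then \eqref{e:poinc} and \eqref{e:alg} give $\|u_i\|_2\le|\E u_i|+C$, which proves (R1).

\begin{lemma}\label{l:key}
Fix $0\le t<N$. Take as inputs the entries of $s$, $x^t$, $(w_a)_{a\in\Lambda}$ and $\xi^t,\dots,\xi^{N-1}$. Suppose that they satisfy \eqref{e:poinc}, that $s\in[0,1]^d$ is constant, and that their joint law is invariant under
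\begin{equation}\label{e:flip}
\bigl(x^t,(w_a)_a,\xi\bigr)\mapsto\bigl(-x^t,(w_{-a})_a,-\xi\bigr).
\end{equation}
Put $x^{t+1}=x^t-hF(w)+\sqrt{2h}\,\xi^t$ and continue by \eqref{e:iter}. Then all the resulting vectors are regular. For every $\sigma\in\R^d$, the polynomial $\Psi=\sum_i\sigma_is_if(x_i^N)$ satisfies
\begin{equation}\label{e:grad}
\sum_\alpha\tn{\partial_\alpha\Psi}^2\le C|\sigma|^2.
\end{equation}
The constants depend only on $\kappa,h,N,\Lambda,f,P^{t+1},\dots,P^{N-1}$ and $(B_p)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:K}, the map \eqref{e:flip} sends $V^a$ to $-V^{-a}$, and hence $F(w)$ to $-F(w)$. It therefore sends $x^{t+1}$ to $-x^{t+1}$ and $P^{t+1}_a(x^{t+1})$ to $P^{t+1}_{-a}(x^{t+1})$. By induction the same holds at each later step. In particular, $\E V^0=0$ at every step.

Suppose that the current $x$ and $w_a$ are regular, as they are at time $t$ by Rule 1. The row sum bound of Lemma~\ref{l:K} gives
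\[|\E V_i^a|=|\E(V_i^a-V_i^0)|\le\sum_{b\in\Lambda}\sum_j|K_{ij}^{ab}-K_{ij}^{0b}|\,\E|w_{b,j}|\le C.\]
So $V^a$ is regular by Rules 2 and 3. The next $x$ and $w_a$ are then regular by Rules 1 and 2. In the end $s\circ f(x^N)$ is regular, and (R2) with $v=\sigma$ is \eqref{e:grad}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:var}]
Fix $s$ and apply Lemma~\ref{l:key} with $t=0$, $x^0=0$ and $w_a=P_a^0(0)\one$. The moment bounds follow from (R1) and \eqref{e:alg}. With $\sigma=\one_I/|I|$ we obtain, uniformly in $s$,
\begin{equation}\label{e:gradPhi}
\sum_\alpha\tn{\partial_\alpha\Phi_I}^2\le C/|I|.
\end{equation}
By the Gaussian Poincar\'e inequality, $\var(\Phi_I\mid s)\le C/|I|$.

Let $\phi(s)=\E(\Phi_I\mid s)$, and let $s^{(j)}$ be $s\in\{0,1\}^d$ with its $j$-th entry flipped. Taylor's formula gives
\[|\phi(s^{(j)})-\phi(s)|\le\sum_{r\ge1}\frac1{r!}\|\partial_{s_j}^r\Phi_I\|_2\le2\tn{\partial_{s_j}\Phi_I},\]
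with the norms taken at the fixed value $s$. By \eqref{e:gradPhi} the squares of these differences sum to at most $C/|I|$. The Efron--Stein inequality now gives $\var\phi(s)\le C/|I|$.
\end{proof}

\section{Proof of Lemma \ref{l:bias}}

Throughout, $s=\one$. We pass from $\mu$ to the polynomial iteration in three steps.

\paragraph{Step 1: Langevin Monte Carlo.}
Let $X^0=0$ and $X^{t+1}=X^t-h\nabla U(X^t)+\sqrt{2h}\,\xi^t$, with $h\le1/(1+\kappa)$. Since $\int|x|^2\ud\mu\le d$, \cite[Theorem 1]{dk} gives
\[W_2(\rho(X^N),\mu)\le\bigl((1-h)^N+2\kappa\sqrt h\bigr)\sqrt d.\]
Fix $h$ and $N$ so that the right side is at most $\varepsilon_1\sqrt d$, where $\varepsilon_1=\varepsilon/(6+6\,\mathrm{Lip}(g))$. Each $X_i^t$ with $t\le N$ is an odd, $\sqrt{2hN}$-Lipschitz function of the noise. Hence $\|X_i^t\|_4\le C$.

\paragraph{Step 2: rounding.}
Let $1/\delta$ be a positive integer and $\Lambda=\delta\mathbb Z\cap[-1/\delta,1/\delta]$. Write $\bar u$ for the projection of $u$ on $[-1/\delta,1/\delta]$, and set
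\[\theta_a(u)=\cos^2\Bigl(\frac{\pi(\bar u-a)}{2\delta}\Bigr)1_{\{|\bar u-a|\le\delta\}},\qquad a\in\Lambda.\]
These functions are $C^1$ with bounded derivatives. They sum to one, and $\theta_{-a}(u)=\theta_a(-u)$. Put $F^\theta(x)=F((\theta_a(x))_a)$.

By \eqref{e:force}, $F^\theta(x)=\E\nabla U(\tilde x)$, where the $\tilde x_i$ are independent and $\tilde x_i=a$ with probability $\theta_a(x_i)$. Thus
\[|F^\theta(x)-\nabla U(x)|\le\kappa\bigl(\delta\sqrt d+|x-\bar x|\bigr).\]
Define $Y^0=0$ and $Y^{t+1}=Y^t-hF^\theta(Y^t)+\sqrt{2h}\,\xi^t$, and let $e_t=(\E|Y^t-X^t|^2)^{1/2}$. The maps $x\mapsto x-h\nabla U(x)$ and $x\mapsto x-\bar x$ are $1$-Lipschitz, and $|u-\bar u|\le\delta u^2$. Therefore
\[e_{t+1}\le(1+h\kappa)e_t+C\delta\sqrt d,\]
with $C$ independent of $\delta$. Fix $\delta$ so that $e_N\le\varepsilon_1\sqrt d$. Then
\begin{equation}\label{e:step2}
\frac1d\sum_i\bigl|\E g(Y_i^N)-\mu_i[g]\bigr|\le\frac\varepsilon3.
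\end{equation}

We also need $F^\theta$ to be Lipschitz. Since $\sum_a\theta_a'=0$,
\[\partial_jF_i^\theta=1_{\{i=j\}}\sum_a\theta_a'(x_i)\bigl(k_i^a+V_i^a-V_i^0\bigr)+\sum_{a,b}\theta_a(x_i)K_{ij}^{ab}\theta_b'(x_j).\]
By Lemma~\ref{l:K}, this matrix has operator norm at most $C$. So each $Y^t$ is an odd, $C^1$ and $C$-Lipschitz function of the noise. By Gaussian concentration,
\begin{equation}\label{e:exp}
\E e^{p|Y_i^t|}\le C_p\qquad\text{for all }p,\ i\text{ and }t\le N.
\end{equation}

\paragraph{Step 3: polynomials.}
We use the solution of Bernstein's approximation problem for the weight $e^{-|u|}$ \cite{lub}: if $\psi$ is continuous and $\psi(u)e^{-|u|}\to0$ at infinity, then for every $\eta>0$ some polynomial $Q$ satisfies $|Q-\psi|\le\eta e^{|u|}$ on $\R$. By \eqref{e:exp} we can therefore fix a polynomial $f$ with $\E|f(Y_i^N)-g(Y_i^N)|\le\varepsilon/3$ for every $i$.

For any $\eta_t\in(0,1]$, approximating $\theta_a'$ and integrating gives polynomials with
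\begin{equation}\label{e:approx}
|P_a^t(u)-\theta_a(u)|+|(P_a^t)'(u)-\theta_a'(u)|\le\eta_te^{|u|}.
\end{equation}
Replacing $P_a^t(u)$ by $\frac12(P_a^t(u)+P_{-a}^t(-u))$ preserves \eqref{e:approx} and gives the symmetry required of a design. We choose the $\eta_t$ backwards in time.

Let $\sigma\in[-1,1]^d$. Let $H_t$ be the mean of $\Psi=\sum_i\sigma_if(x_i^N)$ when the steps before $t$ use $\theta$ and the steps $t,\dots,N-1$ use $P^t,\dots,P^{N-1}$. Suppose that $P^{t+1},\dots,P^{N-1}$ are already fixed. For $\tau\in[0,1]$ consider the inputs
\[x^t=Y^t,\qquad w_a=\bigl((1-\tau)\theta_a+\tau P_a^t\bigr)(Y^t),\qquad\xi^t,\dots,\xi^{N-1},\qquad s=\one.\]
Then $\E\Psi$ equals $H_{t+1}$ at $\tau=0$ and $H_t$ at $\tau=1$. The law of the inputs is invariant under \eqref{e:flip}.

We check \eqref{e:poinc}. The vector $z=(Y^t,\xi^t,\dots,\xi^{N-1})$ is a $C$-Lipschitz image of a standard Gaussian vector. Each nonconstant input has the form $y_\alpha=\psi_\alpha(z_{j(\alpha)})$, and each coordinate of $z$ is used at most $|\Lambda|+1$ times. By \eqref{e:exp} and \eqref{e:approx}, both $\psi_\alpha(z_{j(\alpha)})$ and $\psi_\alpha'(z_{j(\alpha)})$ have $L^p$ norm at most $C_p$. The chain rule, \eqref{e:pisier}, and the inequalities of Minkowski and H\"older give
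\[\|\phi-\E\phi\|_p^2\le C_p\Bigl\|\sum_\alpha\psi_\alpha'(z_{j(\alpha)})^2(\partial_\alpha\phi)^2\Bigr\|_{p/2}\le C_p\sum_\alpha\|\partial_\alpha\phi\|_{2p}^2.\]
So \eqref{e:poinc} holds with constants that do not depend on $\tau$, $\eta_t$ or $P^t$. In particular they do not depend on the degree of $P^t$.

By Cauchy--Schwarz and \eqref{e:grad},
\[\Bigl|\frac{\mathrm d}{\mathrm d\tau}\E\Psi\Bigr|\le\Bigl(\sum_\alpha\|\partial_\alpha\Psi\|_2^2\Bigr)^{1/2}\Bigl(\sum_{a,i}\|(P_a^t-\theta_a)(Y_i^t)\|_2^2\Bigr)^{1/2}\le C_t\,\eta_t\,d,\]
where $C_t$ is independent of $\sigma$, $\eta_t$ and $P^t$. Choose $\eta_t=\min\{1,\varepsilon/(3NC_t)\}$, fix $P^t$, and proceed to $t-1$. At the end, $|H_0-H_N|\le\varepsilon d/3$ for every $\sigma\in[-1,1]^d$. This means that
\[\frac1d\sum_i\bigl|\E f(x_i^N)-\E f(Y_i^N)\bigr|\le\frac\varepsilon3.\]
Together with \eqref{e:step2} and the choice of $f$, this proves the lemma. \qed

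\section{Proof of Lemma \ref{l:impl}}

The vector $f(x^N)$ is obtained from the vectors $k^a$ and $\xi^t$ by a bounded number of operations of two kinds. One is a fixed polynomial, applied entrywise to earlier vectors. The other is the linear map $w\mapsto V^a$, which has bounded operator norm. By Lemmas \ref{l:K} and \ref{l:var}, all entries of these vectors have bounded moments of every order.

Let $Q$ round to the nearest point of $\eta\mathbb Z\cap[-R,R]$, where $1/\eta$ is an integer to be chosen. Apply $Q$ to each $k^a$ and $\xi^t$, and after each operation. For the analysis, imagine that this is done on all $d$ coordinates. We measure errors in the norm $(\E|\cdot|^2/d)^{1/2}$. For real $u$ and $v$,
\[|Q(v)-u|\le|v-u|+\eta+|u|1_{\{|u|>R\}}.\]
For a fixed polynomial $\phi$ of degree $r$ in a bounded number of variables, and $|v|_\infty\le R$,
\[|\phi(v)-\phi(u)|\le CR^r|v-u|_\infty+C|u|_\infty^r1_{\{|u|_\infty>R\}}.\]
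When $u$ consists of entries of the exact computation, the terms with indicators have $L^2$ norm at most $C_pR^{-p}$ for every $p$. By induction, the final error is at most $C_pR^{r_0}(\eta+R^{-p})$, where the integer $r_0$ depends only on the design. Taking $p=r_0+1$ and $\eta=R^{-r_0-1}$ makes this $C/R$. The bound on $\widetilde\Phi_I-\Phi_I$ follows by Cauchy--Schwarz.

Only the coordinates $i\in S$ are actually computed. Each $k_i^a$ costs one evaluation. For $J\subset S$, so does
\[(K^{ab}\one_J)_i=\partial_iU(ae_i+b\one_{J\setminus\{i\}})-k_i^a.\]
By binary expansion, each rounded vector $s\circ w_b$ is a linear combination of $O(\log(2R/\eta))$ vectors $\one_J$ with $J\subset S$. The total cost is at most $C|S|\log(2R)$. \qed

\section{Proof of Theorem \ref{t:gauss}}

\paragraph{Part (i).}
By Chebyshev approximation there is a polynomial $P$ of degree $r=O(k)$ with $|P(\lambda)-1/\lambda|\le\varepsilon/2$ on $[1,\kappa]$. For $\xi\sim\mathcal N(0,\Id)$ put
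\[\Phi=d^{-1}(s\circ\xi)^\top P\bigl(A\,\mathrm{diag}(s)\bigr)\xi.\]
This has degree at most $D=r+1$ in $s$, and its mean at $s=\one$ is $d^{-1}\tr P(A)$. For $s=\one_S$ it can be computed exactly with $r|S|$ evaluations.

The vectors $(A\,\mathrm{diag}(s))^l\xi$ are centered for fixed $s$, so they are regular by Rules 1--3. The proof of Lemma~\ref{l:var} then gives $\var\Phi\le C/d$. Extrapolating as in Proposition~\ref{p:lip} and truncating the budget, we succeed with $C(\kappa,\varepsilon)\,d^{1-1/(2r+2)}$ evaluations. This proves (i).

\paragraph{Part (ii): two ensembles.}
Let $\ell\ge3$ be an integer. The error of best uniform approximation of $1/\lambda$ on $[\alpha,\beta]\subset(0,\infty)$ by polynomials of degree at most $\ell$ is, by Chebyshev's formula \cite{ach},
\[\frac{\beta-\alpha}{2\alpha\beta}\Bigl(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\Bigr)^{\ell}.\]
By duality there are probability measures $\nu_0,\nu_1$ on $[\frac54,\kappa-\frac14]$ whose moments agree up to order $\ell$, and for which
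\[1\ge\Delta:=\nu_1[1/\lambda]-\nu_0[1/\lambda]\ge C^{-1}e^{-C\ell/\sqrt\kappa},\]
with $C$ universal. Put $\eta=(\Delta/(200\kappa))^2$, $\sigma=\eta\Delta/100$ and $r=\lfloor\eta d\rfloor$. For $\tau\in\{0,1\}$ let
\[A=\tfrac32\Id+\sum_{a=1}^r(\lambda_a-\tfrac32)g_ag_a^\top+\sigma W.\]
Here $\lambda_a\sim\nu_\tau$, $g_a\sim\mathcal N(0,\Id/d)$, and $W$ is symmetric with density proportional to $\exp(-\frac d4\tr W^2)$. All of these are independent.

With probability $1-o(1)$, $\|W\|_\op\le3$, and the matrix $(g_1,\dots,g_r)$ is within $2\sqrt\eta$ of its orthonormal polar factor. Replacing it by that factor changes $A$ by a matrix of rank at most $r$ and norm at most $8\kappa\sqrt\eta$. If we also drop $\sigma W$, the eigenvalues become $\frac32$ and the $\lambda_a$. Thus $\Id\le A\le\kappa\,\Id$.

On matrices bounded below by $\Id$, the function $\tr A^{-1}$ is $1$-Lipschitz in the nuclear norm. By the law of large numbers, $d^{-1}\tr A^{-1}$ is then within $\eta\Delta/10$ of $\frac23(1-\eta)+\eta\nu_\tau[1/\lambda]$ with probability $1-o(1)$. The ranges for $\tau=0$ and $\tau=1$ are separated by more than $\Delta'=\eta\Delta/2$.

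Suppose that $\varepsilon\le\Delta'^2/100$. An estimator as in (i) then distinguishes the two ensembles with an advantage bounded away from zero. So does a sampler for $\bar\mu$. Indeed, for $g(u)=\min\{u^2,12/\Delta'\}$, \eqref{e:marg} gives $0\le d^{-1}\tr A^{-1}-\bar\mu[g]\le\Delta'/4$, and the sampler's error changes the mean of $g$ by at most $12\varepsilon/\Delta'\le\Delta'/8$.

Since $\Delta'^2$ is a universal multiple of $\Delta^6/\kappa^4$, the condition on $\varepsilon$ holds for $\ell=\lfloor k/C_1\rfloor\ge3$, provided that $C_1$ and then $C_0$ are large. It remains to show that $T=\lfloor d^{1-2/\ell}\rfloor$ evaluations give advantage $o(1)$.

\paragraph{Removing adaptivity.}
Fix the random seed. An evaluation returns $e_i^\top Ax$, so $T$ evaluations involve at most $m=2T$ vectors. Orthonormalize them as they appear, padding if necessary, to obtain $v_1,\dots,v_m$. Reveal each $v_a^\top Av_b$ as soon as both vectors are defined.

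We claim that the revealed matrix has the law of the top left $m\times m$ corner of $A$. Let $O_0=\Id$. Suppose that $O_j$ is an orthogonal matrix, determined by the revealed data, with first columns $v_1,\dots,v_j$, and that $O_j^\top AO_j$ has the law of $A$. We may take $O_{j+1}=O_jO$, where $O$ fixes $e_1,\dots,e_j$ and is a function of the $j\times j$ corner of $O_j^\top AO_j$. Given that corner, the law of $O_j^\top AO_j$ is invariant under conjugation by such an $O$. The claim follows by induction.

\paragraph{Comparing the corners.}
We change the law of the $\lambda_a$ from $\nu_0$ to $\nu_1$ one at a time, conditioning on the other rank-one terms. Each change compares two laws of $\sigma W_m+(\lambda-\frac32)gg^\top$, where $W_m$ is the corner of $W$ and $g\sim\mathcal N(0,\Id_m/d)$.

Condition on $|g|^2\le2m/d$, which costs $e^{-\Omega(m)}$ in total variation. For an independent copy $g'$, rotation invariance gives
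\[\E(g\cdot g')^{2j}\le(2m/d)^{2j}(2j-1)!!\,m^{-j}\le j!\,(8m/d^2)^j.\]
Let $L_0,L_1$ be the densities of the two laws with respect to that of $\sigma W_m$. The densities of the shifts by matrices $B$ and $B'$ have inner product $\exp(d\tr(BB')/(2\sigma^2))$. Hence
\[\|L_1-L_0\|_2^2=\sum_{j>\ell}\Bigl((\nu_1-\nu_0)\bigl[(\lambda-\tfrac32)^j\bigr]\Bigr)^2\Bigl(\frac d{2\sigma^2}\Bigr)^j\frac{\E(g\cdot g')^{2j}}{j!}\le4\sum_{j>\ell}\Bigl(\frac{4\kappa^2m}{\sigma^2d}\Bigr)^j.\]
Each change therefore costs $O(d^{-1-1/\ell})$ in total variation. There are at most $d$ changes, so the total is $o(1)$. \qed

\section{Proof of Theorem \ref{t:lower}}

For each task we construct a random potential that depends on a bit $\tau\in\{0,1\}$. With probability $1-o(1)$ it is admissible, and the mean of a fixed bounded function under the required marginal lies in one of two separated intervals, according to $\tau$. A sampler with small enough error $\varepsilon_0$ then distinguishes the two values of $\tau$ with an advantage bounded below. We show that with $T\le c_0d$ evaluations the advantage is as small as we wish when $c_0$ is small.

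We use two consequences of Assumption~\ref{a:conv}. One is $\int|x|^2\ud\mu\le d$. The other is
\begin{equation}\label{e:w2}
W_2(\mu,\mu')^2\le\int|\nabla U-\nabla U'|^2\ud\mu'\qquad\text{for }\mu'\propto e^{-U'},
\end{equation}
which combines the Talagrand and logarithmic Sobolev inequalities for $\mu$ \cite{ov}.

\paragraph{Parts (a) and (b): the potentials.}
Let $d=2m+1$, adding one independent Gaussian coordinate if $d$ is even. Write $x=(x_0,y,z)$ with $y,z\in\R^m$. Let $J$ be uniform in $[m]$, and let $G$ be an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. For a small constant $\eta>0$ put
\[H=\eta G+\frac{\one e_J^\top}{10\sqrt m},\qquad U(x)=\tfrac34x_0^2+\sum_i\varphi(y_i)+\tfrac34|z|^2+\frac\tau{20}z_J^2+\frac{\alpha\,x_0}{10\sqrt m}\sum_iy_i+y^\top Hz.\]
For (a) take $\alpha=1$ and $\varphi(u)=\frac34u^2$. For (b) take $\alpha=0$, $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=\frac32+\frac1{10}\tanh u$. The event $\|G\|_\op\le3$ has probability $1-o(1)$, and on it Assumption~\ref{a:conv} holds with $\kappa=2$.

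In case (a) with $\eta=0$, the variables $x_0$, $\sum_iy_i/\sqrt m$ and $z_J$ have a tridiagonal precision matrix. Its diagonal is $(\frac32,\frac32,\frac32+\frac\tau{10})$ and its off-diagonal entries are $\frac1{10}$. So the variance of $x_0$ takes two distinct values that do not depend on $d$. The term $\eta G$ changes this variance by at most $3\eta$. For small $\eta$, the indicator of $[-1,1]$ is a suitable test function for $x_0$.

In case (b) with $\eta=0$, let $M(t)$ be the mean of the density proportional to $e^{-\varphi(u)+tu}$. Then $0<M'\le1$. Also $M(0)<0$, because $\varphi(u)>\varphi(-u)$ for $u>0$. Put $b=\E y_1$ and $t=-z_J/(10\sqrt m)$. Conditioning on $z_J$ gives $b=\E M(t)$. Conditioning on $y$ gives $\E t=\beta_\tau b$ with $\beta_\tau=(150+10\tau)^{-1}$. Since $\var t=O(1/m)$,
\[b=M(\beta_\tau b)+o(1).\]
Hence $b$ converges to the unique fixed point $b_\tau$ of the contraction $M(\beta_\tau\,\cdot)$. If $b_0=b_1$, strict monotonicity of $M$ forces $b_0=0$, which contradicts $M(0)<0$. The mean of $\bar\mu$ thus converges to two distinct values $b_\tau/2$. By \eqref{e:w2}, the term $\eta G$ changes it by at most $3\eta$. As $\bar\mu[u^2]\le1$, a truncation of $u$ is a suitable test function for small $\eta$.

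\paragraph{Parts (a) and (b): the coordinate $z_J$ is hard to find.}
Only $\partial_{z_J}U$ depends on $\tau$. So it suffices to bound the probability that $z_J$ is ever queried, and for this we may take $\tau=0$. A query of $y_i$ is a linear measurement of row $i$ of $H$. For a query of $z_j$ we reveal the whole $j$-th column of $H$. Let $\Pi_i$ be the orthogonal projection on the span of the directions measured so far in row $i$, including the $e_j$ of revealed columns. Put
\[a_j=\frac1{100\eta^2}\sum_i|\Pi_ie_j|^2.\]
This is nondecreasing in time, and its next value is known before the next answer.

Consider a reference run with $H=\eta G$. If row $i$ is queried $T_i$ times, then $\tr\Pi_i$ is at most $T_i$ plus the number of revealed columns. Each revealed column contributes one to this trace. So the final $a_j$, summed over unrevealed $j$, total at most $T/(100\eta^2)$. Fix $\delta>0$. At most $T+T/(100\eta^2\delta)$ indices $j$ are ever revealed or reach $a_j>\delta$.

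For a given $j$, stop just before a query that would reveal column $j$ or make $a_j>\delta$. After orthonormalization, each measurement is Gaussian with variance $\eta^2/m$, both in the reference run and in the true run with $J=j$. By the chain rule, the Kullback--Leibler divergence between the two stopped transcripts is $\frac12\E a_j\le\delta/2$. By Pinsker's inequality and averaging over $j$, the true run queries $z_J$ with probability at most
\[\frac Tm\Bigl(1+\frac1{100\eta^2\delta}\Bigr)+\frac{\sqrt\delta}2.\]
This is as small as we wish if $\delta$ and then $c_0$ are small.

\paragraph{Part (c).}
Let $\sigma_i$ be independent uniform signs, and put
\[U_0(x)=\frac12\sum_i\Bigl(\frac32+\frac{\sigma_i}4\Bigr)x_i^2,\qquad\Theta(x)=\frac1d\sum_i\sigma_i\cos x_i.\]
Under the Gaussian with potential $U_0$, $\Theta$ converges in probability to $\gamma=\frac12(e^{-2/7}-e^{-2/5})>0$. Let $\omega$ be smooth, equal to $0$ below $\gamma/4$ and to $1$ above $\gamma/2$. Up to an additive constant, define the even potential
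\[U(x)=U_0(x)+\tau\delta\,\omega(\Theta(x))\sum_i\cos x_i.\]
We have $|\nabla\Theta|\le d^{-1/2}$ and $\|\nabla^2\Theta\|_\op\le1/d$. So the added term has gradient $O(\delta\sqrt d)$ and Hessian $O(\delta)$, and $U$ is admissible for a small constant $\delta$.

For $\tau=1$, compare $\mu$ with the product measure $\mu'$ of potential $U_0+\delta\sum_i\cos x_i$. If $\delta$ is small, then $\Theta>\gamma/2$ with probability $1-o(1)$ under $\mu'$, and there the two gradients agree. So \eqref{e:w2} gives $W_2(\mu,\mu')=o(\sqrt d)$. Tilting a Gaussian by $e^{-\delta\cos u}$ strictly lowers the mean of $\cos u$. Hence $\bar\mu[\cos]$ has different limits for $\tau=0$ and $\tau=1$.

Now run the algorithm with $\tau=0$. Each evaluation reveals at most one sign, and each query point is independent of the unrevealed signs. Let $T\le\gamma d/8$. By Hoeffding's inequality, all query points satisfy $\Theta<\gamma/4$ except with probability $Te^{-\gamma^2d/128}$. At such points the answers for $\tau=0$ and $\tau=1$ coincide, so the advantage is $o(1)$. \qed

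\end{document}
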